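# Sharp Selection for Mean Regression up to Dimension 23 or Budget 8

Claude

*Autonomous unpublished manuscript*

## Abstract

A selector picks $n$ points of a dataset in $\mathbb R^d$, with repetition, and their average is scored by squared loss on all the data. What is the worst ratio $F(d,n)$ between the best such score and the optimal loss? Complete answers were known for $n\le2$ and for $d\le3$. We prove that

$$F(d,n)=1+\max_{1\le j\le n}\ \max_{0\le u\le1}\ \frac{1+(j-1)(1-j/d)(1-u^2)}{n^2-(n-j+(j-1)u)^2}$$

for every budget when $d\le23$, and in every dimension when $n\le8$. The extremizers are pyramids that interpolate between a rare point on a line and a regular simplex. For all other pairs the formula is a lower bound, and we remove five sixths of its gap to the upper bound $1+1/n$.

The proof passes to an unbiased rounding problem for unit vectors. A rank reduction shows that some worst case of that problem either has an integer coordinate or is orthocentric. In the orthocentric case all roundings have the same variance, so no sampling scheme has to be constructed.

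## 1 Introduction

In data selection the learning rule is fixed and only its training set may be optimized (Hanneke et al., 2025a). We study the case where the rule is the empirical mean.

For a finite multiset $D=\{z_1,\dots,z_N\}\subset\mathbb R^d$, put $L_D(h)=N^{-1}\sum_i\|h-z_i\|^2$ and $L_D^*=\min_hL_D(h)$. The quantity of interest is

$$F(d,n)=\sup_{D:\,L_D^*>0}\ \min_{x_1,\dots,x_n\in D}\ \frac{L_D\big((x_1+\dots+x_n)/n\big)}{L_D^*},$$

where the selected points need not be distinct.

Hanneke et al. (2025a) showed that $1/(2n-1)\le F(d,n)-1\le1/n$, and they asked for the exact values (Hanneke et al., 2025b). Dewasurendra (2026a) settled budget two:

$$F(d,2)=1+\max\Big\{\frac13,\frac{d-1}{2d}\Big\}.$$

Huang (2026) proved that $F(d,n)=2n/(2n-1)$ for $d\le3$. Further finite values appear in Qin (2026) and, for $d=n=4$, in Zheng (2026). The limit $\Lambda_d=\lim_n n(F(d,n)-1)$ is known for $d\le5$, and $1-\Lambda_d\sim(27/(4d))^{1/3}$ (Mishra, 2026; Qin, 2026; see also Dewasurendra, 2026b). Our account of these last five manuscripts follows Borodow (2026).

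We determine the first 23 rows and the first 8 columns of the table. For real $d\ge1$, put $B_{d,j}=(j-1)(1-j/d)$ and

$$R(d,n)=\max_{j\in\{1,\dots,n\}}\ \max_{0\le u\le1}\ \frac{1+B_{d,j}(1-u^2)}{n^2-(n-j+(j-1)u)^2}.\tag{1}$$

**Theorem 1 (Exact selection factor).** *For all integers $d,n\ge1$,*

$$R(d,n)\le F(d,n)-1\le\frac56R(d,n)+\frac1{6n}.\tag{2}$$

*Moreover, $F(d,n)=1+R(d,n)$ in each of the following cases.*

*(a) $d\le23$ and $n$ is arbitrary.*

*(b) $n\le8$ and $d$ is arbitrary.*

*(c) $d\ge2n-1$ and $\sum_{l=1}^{n-1}\frac{d+1-n}{d-2l}\le n$. In this case $R(d,n)=\frac{d+1-n}{dn}$.*

Some of the values are as follows.

| $d$ | $\le3$ | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $F(d,3)-1$ | $\frac15$ | $\frac{11-\sqrt{13}}{36}$ | $\frac{16-2\sqrt{10}}{45}$ | $\frac29$ | $\frac5{21}$ |
| $F(d,4)-1$ | $\frac17$ | $\frac{15-\sqrt{33}}{64}$ | $\frac3{20}$ | $\frac{29-\sqrt{201}}{96}$ | $\frac{9-\sqrt{21}}{28}$ |
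| $\Lambda_d$ | $\frac12$ | $\frac12$ | $\frac{6-2\sqrt3}5$ | $\frac{4-\sqrt6}3$ | $\frac{10-2\sqrt{10}}7$ |

In (1), the choice $u=1$ gives the rare-point value $1/(2n-1)$, and $(j,u)=(n,0)$ gives the regular-simplex value. These two choices suffice for $n=2$. Already at $(d,n)=(4,3)$ an intermediate $u$ beats both.

The upper bounds come from a structure theorem that holds in all dimensions. For unit vectors $v_1,\dots,v_m$ in a Euclidean space and $x\in\mathbb R^m$, write $v(x)=\sum_ix_iv_i$. For an integer $0\le k\le m$, let

$$\Delta_{m,k}=\Big\{\pi\in[0,1]^m:\sum_i\pi_i=k\Big\}.$$

A *rounding* of $\pi\in\Delta_{m,k}$ is a random $\xi\in\{0,1\}^m$ with $\sum_i\xi_i=k$ and $\mathbb E\xi=\pi$. Roundings exist because $\Delta_{m,k}$ has integer vertices. Let $V(\pi)$ be the minimum of $\mathbb E\|v(\xi)-v(\pi)\|^2$ over all roundings. Call the family *orthocentric* if there are reals $w_i$ with $\|v_i-v_l\|^2=w_i+w_l$ for all $i\ne l$.

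**Theorem 2 (Orthocentric principle).** *Fix $m$, $k$, $\lambda\ge0$ and $a\in\mathbb R^m$. Over all unit vectors $v_1,\dots,v_m$ and all $\pi\in\Delta_{m,k}$, the function*

$$\Phi=V(\pi)+\lambda\|v(a+\pi)\|^2$$

*has a maximizer at which some $\pi_i$ is an integer or the family is orthocentric.*

## 2 Risk and Rounding Reduction

If $\mu$ is the mean of $D$, then $L_D(h)=L_D^*+\|h-\mu\|^2$, and $L_D^*$ is the variance. So we must approximate $\mu$ by an $n$-point average, with squared error measured against the variance. The next lemma reduces this to a bound on $\Phi$.

**Lemma 3 (Reduction to unbiased rounding).** *Let $\rho>0$ and $\lambda=\rho/(1+\rho)$. Suppose that*

$$V(\pi)+\lambda\|v(a+\pi)\|^2\le\rho n^2\tag{3}$$

*for all families of $m\le d+1$ unit vectors, all $\pi\in\Delta_{m,k}$, and all $a\in\mathbb Z_{\ge0}^m$ with $k+\sum_ia_i=n$. Then $F(d,n)\le1+\rho$.*

*Proof.* We first apply the variance-minimizing reduction of Dewasurendra (2026a, Lemma 3). The distributions on $D$ with mean $\mu$ form a polytope on which the variance is linear. A minimizing vertex has affinely independent support and variance at most $L_D^*$. It therefore suffices to prove the following for every distribution on $m\le d+1$ affinely independent points: some $n$-point average has squared error at most $\rho$ times the variance.

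We use induction on $m$. The case $m=1$ is trivial. For $m\ge2$, work in the affine hull of the points, put the origin at their circumcenter, and scale them to unit vectors $v_i$. Let $Z$ be the set of sums of $n$ of them, with repetition, and let $P=\operatorname{conv}Z$. The distribution with mean $y/n$, where $y\in P$, has variance $1-\|y\|^2/n^2$. So we must show that

$$\varphi(y):=\min_{z\in Z}\|z-y\|^2+\rho\|y\|^2\le\rho n^2\qquad(y\in P).$$

On the boundary of $P$ this is the induction hypothesis. Suppose instead that $\varphi$ attains its maximum at an interior point $y$.

The gradient of $\|z-y\|^2+\rho\|y\|^2$ in $y$ is $2((1+\rho)y-z)$. Hence $(1+\rho)y\in P$, since otherwise a separating direction would increase all of these functions at once. Write $(1+\rho)y=v(a+\pi)$, where $a$ and $\pi$ are the integer and fractional parts of a nonnegative vector with sum $n$. For an optimal rounding $\xi$ of $\pi$ we have $v(a+\xi)\in Z$. Therefore

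$$\varphi(y)\le V(\pi)+\rho^2\|y\|^2+\rho\|y\|^2=V(\pi)+\lambda\|v(a+\pi)\|^2\le\rho n^2.\qquad\square$$

We will often use the Cauchy–Schwarz inequality in the form

$$\frac{(x+y)^2}{S+T}\le\frac{x^2}S+\frac{y^2}T\qquad(S,T>0).\tag{4}$$

## 3 The Orthocentric Certificate

We prove Theorem 2, bound $\Phi$ in each of its two cases, and then deduce the upper bounds in Theorem 1.

### 3.1 Rank reduction

*Proof of Theorem 2.* Every family with $m\le2$ is orthocentric, so let $m\ge3$. The Gram matrix $G$ ranges over the compact set of positive semidefinite matrices with unit diagonal, and

$$\Phi(G,\pi)=\min_\xi\mathbb E[\xi^\top G\xi]-\pi^\top G\pi+\lambda(a+\pi)^\top G(a+\pi).$$

The first term is the value of a linear program. It is convex and piecewise linear in $\pi$, and it is Lipschitz in $G$ uniformly in $\pi$. So $\Phi$ attains its maximum.

Assume that no maximizer has an integer coordinate. Choose a maximizer $(G,\pi)$ for which $G$ has least rank.

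Suppose $G\eta=0$ for some $\eta\ne0$ with $\sum_i\eta_i=0$. Then $s\mapsto\Phi(G,\pi+s\eta)$ is convex. An endpoint of the feasible segment is then a maximizer with an integer coordinate, which we excluded. Hence $\dim\ker G\le1$.

Consider the matrices

$$W=\alpha\mathbf 1\mathbf 1^\top+\operatorname{diag}(w)-\tfrac12\big(w\mathbf 1^\top+\mathbf 1w^\top\big),\qquad(\alpha,w)\in\mathbb R^{m+1}.$$

They have constant diagonal $\alpha$, and for $m\ge3$ they form a space of dimension $m+1$. The coordinates of $\xi-\pi$ sum to zero, so every rounding satisfies

$$\mathbb E\big[(\xi-\pi)^\top W(\xi-\pi)\big]=\sum_iw_i\pi_i(1-\pi_i).\tag{5}$$

Vanishing on $\ker G$ imposes at most $m$ linear conditions. Choose $W\ne0$ that satisfies them, and change its sign if necessary so that $\alpha\le0$.

If $W=\alpha G$, then $\alpha\ne0$ and $2-2G_{il}=(w_i+w_l)/\alpha$ for $i\neq l$. The family is orthocentric, as required.

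Otherwise put $G_s=(1-s\alpha)G+sW$. This matrix has unit diagonal and vanishes on $\ker G$, so it is positive semidefinite for small $|s|$. The line $G_s$ is nonconstant and the feasible set is compact. Thus there is a largest $s^*>0$ with $G_{s^*}\succeq0$. The rank of $G_{s^*}$ is smaller than that of $G$, for otherwise $s^*$ could be increased.

By (5), a rounding that is optimal for $G$ is optimal for $G_s$ whenever $1-s\alpha\ge0$. So $\Phi(G_s,\pi)$ is affine in $s$ on an interval $[-\varepsilon,s^*]$. It has a maximum at $s=0$, hence it is constant. Then $(G_{s^*},\pi)$ is a maximizer of smaller rank, a contradiction. $\square$

### 3.2 Orthocentric families

**Lemma 4 (Orthocentric bound).** *Let $v_1,\dots,v_m$ be an orthocentric family of unit vectors, let $1\le k\le m-1$, and let $\pi\in\Delta_{m,k}$. There is a point $o$ with $u=\|o\|\le1$ and*

$$V(\pi)+\|v(\pi)-(k-1)o\|^2\le1+B_{m-1,k}(1-u^2).$$

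*Proof.* The Gram matrix has the form $W$ with $\alpha=1$, so (5) gives $V(\pi)=\sum_iw_i\pi_i(1-\pi_i)$. For the same reason,

$$\|v(\gamma)\|^2=1-\sum_iw_i\gamma_i(1-\gamma_i)\qquad\text{whenever }\sum_i\gamma_i=1.\tag{6}$$

Suppose first that all $w_i>0$. Put $h=1/\sum_iw_i^{-1}$, $\omega_i=h/w_i$ and $o=v(\omega)$. By (6), $u^2=1-(m-1)h$. Now take any $x\in\mathbb R^m$ with sum $k$ and apply (6) to $\gamma=x-(k-1)\omega$. We have

$$\sum_iw_i\gamma_i(1-\gamma_i)=\sum_iw_ix_i(1-x_i)-h(k-1)(m-k-1),$$

and therefore

$$\sum_iw_ix_i(1-x_i)+\|v(x)-(k-1)o\|^2=1+B_{m-1,k}(1-u^2).\tag{7}$$

Taking $x=\pi$ proves the claim.

Suppose next that some weight, say $w_1$, is nonpositive. Take $o=v_1$, so that $u=1$, and let $\gamma=\pi-(k-1)e_1$. Either $\gamma_1=\pi_1$ or $\gamma_1\le0$, so $\gamma_1(1-\gamma_1)\le\pi_1(1-\pi_1)$. Then (6) gives $\|v(\gamma)\|^2\le1-V(\pi)$. $\square$

### 3.3 Integer coordinates

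Every rounding agrees with $\pi$ in an integer coordinate, so deleting that coordinate leaves $V$ unchanged. This allows an induction.

**Lemma 5 (Rounding inequality).** *Let $v_1,\dots,v_m$ be unit vectors, let $1\le k\le m$, and let $q\ge\max\{1,m-k\}$. Suppose that $c_1=1$ and $c_2,\dots,c_k>0$ satisfy*

$$c_1+\dots+c_j\ge\frac{jq}{q+j-1}\qquad(1\le j\le k).\tag{8}$$

*Then every $\pi\in\Delta_{m,k}$ satisfies*

$$V(\pi)+\frac{\|v(\pi)\|^2}{\sum_{j\le k}c_j^{-1}}\le\sum_{j\le k}c_j.$$

*Proof.* We use induction on $m$ with $q$ fixed. If $k=1$, both sides equal one. If $k=m$, then $V=0$ and $\|v(\pi)\|^2\le k^2\le\sum c_j\sum c_j^{-1}$. Otherwise, take a maximizer of the left side as in Theorem 2, with $a=0$.

If some $\pi_i=0$, delete that coordinate and use the induction hypothesis.

If some $\pi_i=1$, deleting it leaves $\pi'\in\Delta_{m-1,k-1}$ with $\|v(\pi)\|\le\|v(\pi')\|+1$. Apply (4) with $T=1/c_k$, and then the induction hypothesis.

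In the remaining case the family is orthocentric. Let $C=c_2+\dots+c_k$. By (8),

$$1+C\ge\frac{k(m-k)}{m-1}=1+B_{m-1,k}.$$

Also $\sum_{j\ge2}c_j^{-1}\ge(k-1)^2/C$. By (4) and Lemma 4, the left side is at most

$$V(\pi)+\|v(\pi)-(k-1)o\|^2+Cu^2\le1+B_{m-1,k}(1-u^2)+Cu^2\le1+C.\qquad\square$$

Lemmas 4 and 5 combine into a criterion that does not involve $n$. Equality in (8) corresponds to the increments

$$b_j(q)=\frac{q(q-1)}{(q+j-1)(q+j-2)}\qquad(j\ge2).$$

They are nonincreasing in $j$ and increasing in $q$. For $c>0$, let $\psi(b,c)=(b-c)^2/b$ if $b>c$, and $\psi(b,c)=0$ otherwise. This function is nondecreasing in $b$ and nonincreasing in $c$. For $1\le k\le d-1$, put

$$g_k(c)=\sum_{j=2}^k\psi\big(b_j(d-k),c\big).$$

**Proposition 6 (Budget-free criterion).** *Let $d'\ge d$ be real, and put $f_j(c)=(j-1)\psi(1-j/d',c)$. Suppose that*

$$g_k(c)\le\max\{2c-1,f_1(c),\dots,f_k(c)\}\qquad(c>0,\ 1\le k\le d-1).\tag{9}$$

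*Then $F(d,n)\le1+R(d',n)$ for every $n$.*

*Proof.* Let $\rho=R(d',n)$, $\lambda=\rho/(1+\rho)$, and

$$H(c)=\rho n^2-1-2(n-1)c+\frac{c^2}\rho=2c-1+\frac{(c-\rho n)^2}\rho.$$

By the definition of $R$,

$$1+B_{d',j}(1-u^2)+\rho\,(n-j+(j-1)u)^2\le\rho n^2\qquad(j\le n,\ 0\le u\le1).\tag{10}$$

Since $\rho X^2\ge2cX-c^2/\rho$ for all $X$, this implies

$$(j-1)\big[\beta(1-u^2)-2c(1-u)\big]\le H(c),\qquad\beta=1-j/d'.$$

Choose $u=c/\beta$ if $\beta>c$, and $u=1$ otherwise. This gives $f_j\le H$ for $j\le n$. Also $2c-1\le H(c)$. By (9), $g_k\le H$ for all $k\le\min\{n,d-1\}$.

We now verify (3). Fix $m$, $k$ and $a$, and take a maximizer from Theorem 2. Put $Y=\|v(a+\pi)\|$.

If $\pi$ has no integer coordinate, then $1\le k\le m-1$ and Lemma 4 applies. We have

$$Y\le\|v(\pi)-(k-1)o\|+\big(n-k+(k-1)u\big).$$

Inequality (4) with $S=1$ and $T=1/\rho$ gives

$$V(\pi)+\lambda Y^2\le1+B_{m-1,k}(1-u^2)+\rho\,(n-k+(k-1)u)^2.$$

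This is at most $\rho n^2$ by (10), because $B_{m-1,k}\le B_{d',k}$.

If $\pi$ has an integer coordinate, delete it. This leaves $\pi'\in\Delta_{m-1,k'}$ with $Y\le\|v(\pi')\|+n-k'$. If $k'\in\{0,m-1\}$, then $V=0$, and (3) follows from $Y\le n$.

Otherwise $1\le k'\le\min\{n,d-1\}$. Given $c>0$, apply Lemma 5 with $q=d-k'$ and $c_j=\max\{b_j(q),c\}$ for $j\ge2$. These numbers satisfy $c_j+c^2/c_j=2c+\psi(b_j(q),c)$. Using $2cx\le x^2/S+c^2S$ with $S=\sum_jc_j^{-1}$, we obtain

$$V(\pi)+2cY\le1+c^2+2(n-1)c+g_{k'}(c)\le\rho n^2+\frac{c^2}\lambda.$$

The supremum of $2cY-c^2/\lambda$ over $c>0$ is $\lambda Y^2$, so (3) holds. Lemma 3 completes the proof. $\square$

We record some formulas for checking (9). Let $k\ge2$, $q=d-k$, and

$$b=b_k(q)=\frac{q(q-1)}{(d-1)(d-2)}.$$

If $c\ge b$, the last term of $g_k$ vanishes. Monotonicity in $q$ then gives

$$g_k(c)\le g_{k-1}(c)\qquad(c\ge b).\tag{11}$$

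If $0<c\le b$, then $q\ge2$ and $c\le\frac{q-1}{d-1}\le1-\frac kd$. Summing the terms of $g_k$ gives

$$g_k(c)=\frac{(k-1)(q-1)}{d-1}-2(k-1)c+A_kc^2,\tag{12}$$

where

$$A_k=\frac{d(d-1)(d-2)}{3q(q-1)}-\frac{q+1}3=\frac{(k-1)(d-1)}{q-1}+\frac{k(k-1)(k-2)}{3q(q-1)}.$$

### 3.4 Dimensions up to 23

The next lemma and Proposition 6 give the upper bound in Theorem 1(a).

**Lemma 7.** *Condition (9) holds with $d'=d$ for every $d\le23$.*

*Proof.* It is enough to show that

$$g_k(c)\le\max_{j\le k}f_j(c)\qquad(0<c\le3/5).\tag{13}$$

Indeed, $f_j(3/5)$ is nondecreasing in $d$. At $d=23$ it equals $(j-1)(9.2-j)^2/(23(23-j))$ for $j\le9$ and vanishes for larger $j$. Its largest value, at $j=4$, is below $1/5$. So for $c>3/5$, (13) gives $g_k(c)\le g_k(3/5)<2c-1$.

Suppose (13) fails at some $c\le3/5$, and take the least $k$ for which it fails there. Then $k\ge2$, and $g_k(c)$ exceeds each of $g_{k-1}(c)$, $f_k(c)$ and $f_{k-1}(c)$. By (11), $c<b$. On $(0,b]$, formula (12) gives

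$$g_k(z)-f_k(z)=k(k-1)\Big[\frac{(k+1)z^2}{3q(q-1)}-\frac1{d(d-1)}\Big],$$

$$g_k(z)-g_{k-1}(z)=Q(z):=1-\frac{2(k-1)}{d-1}-2z+\Big[\frac{2d(d-1)(d-2)}{3(q+1)q(q-1)}+\frac13\Big]z^2.$$

The first identity shows that $c>c_*$, where

$$c_*=\sqrt{\frac3{k+1}\Big(1-\frac kd\Big)\Big(1-\frac k{d-1}\Big)}.$$

The polynomial $Q$ is convex and $Q(b)\le0<Q(c)$, so $Q>0$ on $[0,c]$. In particular $Q(0)>0$, which means $d\ge2k$. Altogether,

$$c_*<\min\{b,3/5\},\qquad d\ge2k,\qquad Q(c_*)>0.$$

Note that $k\le11$ and that $c_*$ increases with $d$. We first treat small $k$.

- For $k=2$, we have $c_*\ge\frac{d-3}{d-1}=b$, a contradiction.
- For $k=3$, the inequality $c_*<b$ is equivalent to $d(d-3)(d-10)>6(d-2)$. This forces $d\ge11$, and then $c_*^2\ge21/55>9/25$, a contradiction.
- For $k=4$, we must have $d\le18$, because $d\ge19$ gives $c_*^2\ge7/19>9/25$.

Now let $4\le k\le11$ and put $\tau=1/(d-1)$. Since $d\le23$, we have $1/d\le22\tau/23$. Hence

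$$c_*\ge\ell:=\sqrt{\frac3{k+1}(1-k\tau)\Big(1-\frac{22}{23}k\tau\Big)}.$$

The function $z^2/3-2z$ decreases on $[0,1]$. Substituting $c_*$ in $Q$ therefore gives

$$0<Q(c_*)\le\Theta_k(d):=1-2(k-1)\tau+\frac2{k+1}\cdot\frac{1-\tau}{1-(k-2)\tau}+\frac{\ell^2}3-2\ell.$$

For $d\ge2k$, the function $\Theta_k$ is convex in $\tau$. This holds because the rational term is convex, $\ell$ is concave, and $z^2/3-2z$ is convex and decreasing. Its endpoint values, truncated toward zero, are listed below.

| $k$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|
| $d_k$ | 18 | 21 | 23 | 23 | 23 | 23 | 23 | 23 |
| $\Theta_k(2k)$ | −.021 | −.055 | −.080 | −.099 | −.114 | −.125 | −.135 | −.142 |
| $\Theta_k(d_k)$ | −.0003 | −.0006 | −.004 | −.020 | −.042 | −.068 | −.097 | −.128 |

So $\Theta_k<0$ for $2k\le d\le d_k$. Only $k=5$ with $d\in\{22,23\}$ remains. In these two cases $g_5(c)-f_4(c)$ equals, respectively,

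$$\frac{137}{231}-2c+\frac{169}{102}c^2\qquad\text{and}\qquad\frac{155}{253}-2c+\frac{4681}{2907}c^2.$$

For $d=22$ we have $c_*>0.54$, and the first quadratic is negative at $0.54$ and at $0.6$. For $d=23$ we have $c_*>0.5498$, and the second is negative at $0.5498$ and at $0.6$. By convexity $g_5(c)<f_4(c)$, a contradiction. $\square$

### 3.5 Budgets up to 8

We first prove the upper bound in Theorem 1(c). Put $\rho=(d+1-n)/(dn)$ and $c_j=1-2(j-1)/d$ for $1\le j\le n$. These numbers are positive because $d\ge2n-1$. Their partial sums are $j(d+1-j)/d$. Together with the hypothesis of (c), this gives

$$\sum_{j\le n}c_j=\rho n^2,\qquad\sum_{j\le n}c_j^{-1}\le1+\frac1\rho=\frac1\lambda.$$

Inequality (3) is trivial for $k=0$. For $1\le k\le n$, condition (8) holds with $q=d+1-k$. Apply (4) repeatedly to $\|v(a+\pi)\|\le\|v(\pi)\|+n-k$, and then use Lemma 5:

$$V(\pi)+\lambda\|v(a+\pi)\|^2\le V(\pi)+\frac{\|v(\pi)\|^2}{\sum_{j\le k}c_j^{-1}}+\sum_{k<j\le n}c_j\le\rho n^2.$$

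By Lemma 3, $F(d,n)-1\le\rho$. Also $\rho\le R(d,n)$, by taking $(j,u)=(n,0)$ in (1). The lower bound of Section 4 turns both inequalities into equalities.

To deduce (b), put $s=d-n$ and average the terms $l$ and $n-l$ in the hypothesis of (c). It becomes

$$\sum_{l=1}^{n-1}\frac{s+(n-2l)^2}{s^2-(n-2l)^2}\le1.\tag{14}$$

The left side decreases with $s$, and for fixed $s$ it increases with $n$. At $(n,s)=(8,16)$ it equals

$$\frac1{16}+2\Big(\frac{20}{252}+\frac{32}{240}+\frac{52}{220}\Big)<0.97.$$

Thus (c) covers $n\le8$ for all $d\ge24$, and (a) covers the other dimensions.

### 3.6 Arbitrary dimensions and budgets

We check (9) with $d'=6d/5$. By (11) and induction on $k$, it suffices to prove $g_k(c)\le f_k(c)$ for $k\ge2$ and $c<b$.

Put $\beta=(q-1)/(d-1)$ and $\beta'=1-k/d'$. Then $\beta'-\beta\ge k/(6(d-1))$. Moreover $\beta/c\ge1+(k-2)/q$, so $1-c^2/\beta^2\ge2(k-2)c^2/(q\beta^2)$. It follows that

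$$\psi(\beta',c)-\psi(\beta,c)=(\beta'-\beta)\Big(1-\frac{c^2}{\beta\beta'}\Big)\ge\frac{k(k-2)c^2}{3q(d-1)\beta^2}\ge\frac{k(k-2)c^2}{3q(q-1)}.$$

Multiplying by $k-1$ and comparing with (12) gives $g_k(c)\le f_k(c)$. Hence $F(d,n)-1\le R(6d/5,n)$.

As a maximum of affine functions of $1/d$, the quantity $R(d,n)$ is convex in $1/d$. At $1/d=0$ it is at most $1/n$. To see this, put $\delta=j-(j-1)u$. The denominator in (1) is $\delta(2n-\delta)$, and by Cauchy–Schwarz the numerator is

$$2\delta-1-(j-1)(1-u)^2\le2\delta-\delta^2/n.$$

Therefore $R(6d/5,n)\le\frac56R(d,n)+\frac1{6n}$, which is the upper bound in (2).

## 4 Sharpness and Extremizers

We prove that $F(d,n)-1\ge R(d,n)$, which completes Theorem 1. Datasets with one frequent point and several rare ones already underlie the work on $\Lambda_d$ cited above. We claim no priority for this type of example.

Terms of (1) with $j>d$ or $u=1$ are at most $1/(2n-1)$, the value for $j=1$. So fix $1\le j\le\min\{n,d\}$ and $0\le u<1$.

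**The pyramid.** Put $h=(1-u^2)/d$ and

$$\omega_0=\frac{1+u}{d(1-u)+1+u},\qquad\omega_1=\dots=\omega_d=\frac{1-u}{d(1-u)+1+u},\qquad w_i=\frac h{\omega_i}.$$

Let $v_0,\dots,v_d\in\mathbb R^d$ be a congruent copy of the points $\sqrt{w_i}\,e_i\in\mathbb R^{d+1}$, and let $o=\sum_i\omega_iv_i$. Then

$$\langle v_i-o,v_l-o\rangle=w_i\mathbf 1_{i=l}-h.$$

In particular $\|v_0-o\|=1-u$. Place the origin so that $\|v_0\|=1$ and $o=uv_0$. For $i\ge1$,

$$\|v_i\|^2=(w_i-h)-\frac{2uh}{1-u}+u^2=1.$$

So these points form an orthocentric family of unit vectors, and (7) applies with $m=d+1$ and $k=j$.

**The masses.** Let $y=(n-j)v_0+(j-1)o$ and $r^2=1+B_{d,j}(1-u^2)$. The quotient in (1) equals $r^2/(n^2-\|y\|^2)$.

An integer vector $x$ has $x_i(1-x_i)\le0$ for all $i$. So (7) shows that every sum of $n$ vertices is at distance at least $r$ from $y$.

The origin has barycentric coordinates $(\omega-ue_0)/(1-u)$. Hence $y/n$ has barycentric coordinates $p_0=1-s/n$ and $p_i=s/(dn)$ for $i\ge1$, where

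$$s=d\cdot\frac{(j-1)(1-u)+1}{d(1-u)+1+u}\in(0,d).$$

If $s\le n$, then $p$ is a distribution with mean $y/n$ and variance $1-\|y\|^2/n^2$. Its relative excess loss is at least $r^2/(n^2-\|y\|^2)$. Rational approximations to $p$ give finite datasets that approach this value.

**The case $s>n$.** Here $p_0<0$, and we show that the pair $(j,u)$ is not needed. By (7) and (6),

$$r^2=w_1s(1-s/d)-w_0(s-j)(s-j+1),$$

$$n^2-\|y\|^2=w_1s(n-s/d)-w_0s(s-n).$$

We have $n<s<d$. Put $\rho_0=(d+1-n)/(dn)$, so that $0<\rho_0\le1/n$. Then $s(1-\rho_0)\ge n-1$, which is equivalent to $1-s/d\le\rho_0(n-s/d)$. Also

$$(s-j)(s-j+1)\ge(s-n)(s-n+1)\ge\rho_0s(s-n).$$

So the quotient is at most $\rho_0$. This is the value of the pair $(n,0)$, for which $s=dn/(d+1)<n$. The lower bound follows. $\square$

## 5 Consequences

The maximization over $u$ can be carried out explicitly.

**Proposition 8 (Closed form).** *The number $nR(d,n)$ is the maximum of $n/(2n-1)$ and the numbers $t_j$ with $2\le j\le n$ and $j(2n-1)<dn$. Here $t_j$ is the smaller root of*

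$$(j-1)(dt-j)^2=jd(d+1-2j)\big((2-1/n)t-1\big).\tag{15}$$

*Proof.* Put $e=(j-1)(1-u)$ and $\beta=1-j/d$. The quotient in (1) is at most $\rho$ exactly when

$$\big((2n-1)\rho-1\big)-2\big(\beta-(n-1)\rho\big)e+\Big(\frac\beta{j-1}-\rho\Big)e^2\ge0.$$

If $j(2n-1)\ge dn$, this holds on $[0,j-1]$ with $\rho=1/(2n-1)$. To check it, divide by $e$ and test both endpoints.

Otherwise the maximum over $u$ exceeds $1/(2n-1)$, so it is not attained at $u=1$. The derivative of the quotient at $u=0$ is nonnegative, so the maximizer is a stationary point. Hence the discriminant of the quadratic in $e$ vanishes at the maximal $\rho$, and it is nonnegative for slightly smaller $\rho$. With $t=n\rho$, this discriminant is a positive multiple of the left side of (15) minus the right side. $\square$

For example, the row $d=4$ is

$$F(4,n)=1+\frac{4n-1-\sqrt{4n^2-8n+1}}{4n^2}\qquad(n\ge2).$$

The column $n=3$ consists of the values in the introduction and $F(d,3)=1+(d-2)/(3d)$ for $d\ge6$. By (14), the regular simplex is also extremal whenever $n\le1.44\,d^{2/3}$ and $d$ is large.

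Letting $n\to\infty$ in (1) extends the known leading constants from $d\le5$ to $d\le23$:

$$\Lambda_d=\max_{1\le j\le d}\ \max_{0\le u\le1}\ \frac{1+B_{d,j}(1-u^2)}{2(j-(j-1)u)}.$$

For instance, $\Lambda_{11}=6/11$, attained at both $j=2$ and $j=3$.

Only the affine dimension of the data matters. So for distributions on at most $m\ge2$ atoms of a Hilbert space, the best constant for $n$-point mean approximation relative to the variance is $R(m-1,n)$ whenever $m\le24$ or $n\le8$. The case $n=2$ is the atomic theorem of Dewasurendra (2026a).

## 6 Relation to Approximate Carathéodory Theory

Tinarrage (2026, Lemma 7) proved that, for $m\ge2$ vectors in the unit ball, every $v(\pi)$ with $\pi\in\Delta_{m,k}$ is within squared distance $k(m-k)/(m-1)$ of a sum of $k$ of them. Pinasco (2026, Theorem 1.2) deduced the mean-square form $V(\pi)\le k(m-k)/(m-1)$. Both maximize jointly over vectors and coefficients, and both remove affine dependences by moving the coefficients. We borrow these two steps. The second also appears in Ambrus et al. (2016).

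Those bounds are normalized by a radius. Normalizing by the variance produces the additional term $\lambda\|v(a+\pi)\|^2$ in Lemma 3. We handle it with a line of Gram matrices along which the objective is affine, in place of the first-order conditions used by Tinarrage and Pinasco. Following a line until the rank drops is a standard device in semidefinite programming (Barvinok, 1995; Pataki, 1998). It applies here because of (5).

Orthocentric simplices are classical; see Edmonds et al. (2005). In the first case of Lemma 4, the point $o$ is the orthocenter. Identity (7) contains the known fact that the centroids of all faces of a given dimension lie on one sphere.

## 7 Discussion

Theorem 1 gives one formula for 23 complete rows and 8 complete columns of the table. It does not settle the whole problem. For $d\ge24$ and $n\ge9$ outside case (c), we have proved only two-sided bounds.

The orthocentric case of the argument is exact in every dimension. The loss comes from the estimate used after an integer coordinate is deleted. Up to $d=23$, having one coordinate fewer compensates for that loss. At $d=24$, condition (9) with $d'=d$ fails for $k=5$ and $c=0.56$. We conjecture that $F(d,n)=1+R(d,n)$ nevertheless holds for all $d$ and $n$.
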